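# Duality of orthogonal polynomials on a β-ensemble and multiplicative chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that normalized Gaussian multiplicative chaos on an interval, with a positive $C^1$ weight, is characterized by a family of loop equations. We deduce that the weight dual to independent gamma weights of shape $\beta/2$ on a β-ensemble converges, after normalization, to this chaos. This holds for all $\beta>0$ and all $C^1$ potentials that satisfy a condition on the derivative at the ends of the interval. For confining polynomial potentials on the line, the recurrence coefficients of the chaos are distributed according to the unique Gibbs measure of an explicit finite-range Hamiltonian.

## Introduction

The subject of this paper is the duality of orthogonal polynomials on a finite set when the set is random. Positive weights $u,v$ on $X=\{x_1,\dots,x_n\}\subset\mathbb R$ are called *dual* if

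$$u_kv_k=\prod_{l\ne k}(x_k-x_l)^{-2},\qquad k=1,\dots,n. \tag{1}$$

Up to a common factor on $X$, the orthonormal polynomials of $v$ are those of $u$ in reverse order [BS], [Bo]. Moreover, the holes of an orthogonal polynomial ensemble with weight $u$ form such an ensemble with weight $v$ [Bo]. We show that if $X$ is a β-ensemble and $u$ is its usual spectral weight, then $v$ becomes Gaussian multiplicative chaos as $n\to\infty$. The chaos is subcritical for $\beta>2$, critical for $\beta=2$, and atomic for $\beta<2$.

In §1 we characterize the chaos. For any open interval and any $C^1$ function $V$ on it, the normalized chaos with weight $e^{-V}$ is the only random probability measure that can solve certain loop equations. The equations contain no Gaussian field, need no moment assumptions, and have the same form in all three phases.

In §2 we show that (1) makes these equations exact at finite $n$ for polynomial test functions of degree at most $2n-2$, and we deduce the convergence. We assume that $V$ is $C^1$, that $V'(x)\operatorname{sgn}x$ is bounded below by a positive constant near infinity, and that $e^{-V}$ has admissible power behavior at finite endpoints. Nothing is assumed about an equilibrium measure. The limit is unchanged by an arbitrary reweighting through the first $r_n$ moments of $u$, provided $2n-r_n\to\infty$. We also obtain limits for weights that depend on $X$ alone.

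In §3 we find the exact law of the recurrence coefficients of the chaos on $\mathbb R$ when $V$ is a confining polynomial. It is the unique Gibbs measure of a finite-range Hamiltonian. Among the potentials of §2 on $\mathbb R$, only polynomials give such a Markov property. Examples are collected in §4.

The closest earlier result is due to Chhaibi and Najnudel [CN]. They reversed the independent Verblunsky coefficients of the circular β-ensemble, which is the circular form of (1), and identified the limit with the chaos for $\beta\ge2$. They conjectured an atomic chaos for $\beta<2$ and expected analogs on the line, where the matrix for a quadratic potential had been studied in [BFS]. For a general potential the coefficients are not independent, and the loop equations take the place of independence.

Convergence of powers of characteristic polynomials to the chaos is known for analytic one-cut potentials with $\beta=2$ [BWW], for Gaussian ensembles with $\beta=1,4$ [Ki], and for circular ensembles [LN]; see also [LNPZ]. Those papers treat a range of exponents. Our method treats only the exponents $-2$ and $-\beta$ of the derivative at the zeros.

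Shamov [Sh] characterized subcritical chaos as a functional of a given Gaussian field. Bourgade and Huang [BH] characterized the local limits of β-ensembles by loop equations for rational β. Our equations are formally those of a log-gas with no particles and a negative Dyson index. That point of view, and the symmetry $\kappa\leftrightarrow1/\kappa$ below, appear in the replica computations of [FLR], [FL].

## 1. Loop equations

We write $\nu(f)=\int f\,d\nu$. Let $\Phi$ be the centered Gaussian generalized function on $\mathbb R$ with covariance $-\log|x-y|$ on test functions of zero integral. Fix a smooth compactly supported probability density $\rho$, and fix the additive constant by $\int\Phi\rho=0$. Put $\Phi_\varepsilon=\Phi*\rho_\varepsilon$, where $\rho_\varepsilon(x)=\varepsilon^{-1}\rho(x/\varepsilon)$.

We use the following known facts. Let $c_\varepsilon=\varepsilon^\kappa$ if $0<\kappa<1$, and $c_\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$ if $\kappa=1$. Then the limit

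$$M_\kappa=\lim_{\varepsilon\to0}c_\varepsilon\, e^{\sqrt{2\kappa}\,\Phi_\varepsilon(x)}dx$$

exists in probability in the vague topology. Almost surely it has no atoms and charges every open interval. See [Ka], [Be] for $\kappa<1$, and [DRSV], [JSW], [Po] for $\kappa=1$.

For $\kappa>1$, let $M_\kappa$ be the atomic chaos of [BJRV]. Thus $M_\kappa=\sum z_i\delta_{x_i}$, where, given $M_{1/\kappa}$, the points $(x_i,z_i)$ form a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $M_{1/\kappa}(dx)\,z^{-1-1/\kappa}dz$.

Let $I$ be an open interval and $V\in C^1(I)$. If $\int_Ie^{-V}dM_\kappa<\infty$ almost surely, we define

$$\mu_{\kappa,V}=\frac{\mathbf 1_I\,e^{-V}M_\kappa}{\int_Ie^{-V}dM_\kappa}.$$

For $\kappa>1$, the substitution $z\mapsto ze^{-V(x)}$ shows that $\mu_{\kappa,V}$ is defined exactly when $N=\mu_{1/\kappa,V/\kappa}$ is, and that

$$\mu_{\kappa,V}=\sum_i\xi_i\delta_{Y_i},\qquad \mathbb E\sum_i\xi_i^2=1-\frac1\kappa. \tag{2}$$

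Here, given $N$, the $Y_i$ are independent with law $N$. The sequence $(\xi_i)$ is independent of $N$ and of the $Y_i$, and has the Poisson–Dirichlet law with parameters $(1/\kappa,0)$; see [PY].

Write $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=\psi'(x)$. For a probability measure $\nu$ set

$$L^\kappa_V(\nu,\psi)=\nu(\psi'-V'\psi)+\kappa\iint\psi[x,y]\,\nu(dx)\nu(dy),\qquad \nu^h=\frac{e^{-h}\nu}{\nu(e^{-h})}.$$

We also use the expressions

$$B_\nu(\varphi,f)=\iint\frac{\varphi(x)f(y)-\varphi(y)f(x)}{x-y}\,\nu(dx)\nu(dy),$$

$$W_V(\nu;\varphi,f)=\frac{\nu(\varphi'-V'\varphi)}{\nu(f)}+\kappa\,\frac{B_\nu(\varphi,f)}{\nu(f)^2}.$$

The kernel of $B_\nu$ is extended to the diagonal by continuity. Multiplying $\nu$ by a constant does not change $W_V$, and

$$L^\kappa_{V+h}(\nu^h,\psi)=W_V(\nu;f\psi,f),\qquad f=e^{-h}. \tag{3}$$

**Theorem 1.** *Let $I$ be an open interval, $V\in C^1(I)$, and $\kappa>0$. A random probability measure $\mu$ on $I$ satisfies*

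$$\mathbb E\,L^\kappa_{V+h}(\mu^h,\psi)=0\qquad\text{for all }\psi,h\in C_c^\infty(I) \tag{4}$$

*if and only if $\int_Ie^{-V}dM_\kappa<\infty$ almost surely and $\mu$ has the law of $\mu_{\kappa,V}$.*

*Proof.* **Step 1. The chaos satisfies (4).** Since $(\mu_{\kappa,V})^h=\mu_{\kappa,V+h}$ and $V$ is arbitrary, we may take $h=0$.

Let $\kappa\le1$ and $\gamma=\sqrt{2\kappa}$. Choose a bounded open interval $U$ with $\operatorname{supp}\psi\subset U$ and $\overline U\subset I$. Let $\nu_\varepsilon$ be the probability measure on $U$ with density

$$e^{-V(x)}\Big/\int_Ue^{-V(y)+\gamma(\Phi_\varepsilon(y)-\Phi_\varepsilon(x))}dy .$$

The integral of $(\psi e^{-V+\gamma\Phi_\varepsilon})'$ vanishes, so $\nu_\varepsilon(\psi'-V'\psi)=-\gamma\,\nu_\varepsilon(\psi\Phi_\varepsilon')$.

Let $C_\varepsilon$ be the convolution of $-\log|x|$ with $\rho_\varepsilon(x)$ and $\rho_\varepsilon(-x)$. This function is smooth and even, and

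$$\mathbb E\big[\Phi'_\varepsilon(x)\,(\Phi_\varepsilon(y)-\Phi_\varepsilon(x))\big]=C_\varepsilon'(x-y).$$

Gaussian integration by parts, followed by symmetrization, gives

$$\begin{aligned}\mathbb E\,\nu_\varepsilon(\psi'-V'\psi)&=\gamma^2\,\mathbb E\iint\psi(x)\,C'_\varepsilon(x-y)\,\nu_\varepsilon(dx)\nu_\varepsilon(dy)\\&=-\kappa\,\mathbb E\iint\psi[x,y]\,K\Big(\frac{x-y}\varepsilon\Big)\nu_\varepsilon(dx)\nu_\varepsilon(dy),\end{aligned}$$

where $K(t)=-tC_1'(t)$. The function $K$ is bounded and tends to $1$ as $|t|\to\infty$.

As $\varepsilon\to0$, the measure $\nu_\varepsilon$ converges in probability to the normalized restriction $\nu$ of $e^{-V}M_\kappa$ to $U$. Since $\nu\otimes\nu$ does not charge the diagonal, we obtain $\mathbb E L^\kappa_V(\nu,\psi)=0$. Now let $U$ increase to $I$ and use bounded convergence.

For $\kappa>1$, formula (2) gives

$$\begin{aligned}\mathbb E\big[L^\kappa_V(\mu_{\kappa,V},\psi)\,\big|\,N\big]&=N(\psi'-V'\psi)+(\kappa-1)N(\psi')+\iint\psi[x,y]\,N(dx)N(dy)\\&=\kappa\, L^{1/\kappa}_{V/\kappa}(N,\psi).\end{aligned}$$

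This has mean zero by the case already proved.

**Step 2. Localization.** Let $\mu$ satisfy (4). By approximation, (4) holds for $\psi,h\in C^1_c(I)$. Take a bounded interval $U=(a,b)$ with $\overline U\subset I$ such that the event $\Omega_U=\{\mu(U)>0\}$ has positive probability. On $\Omega_U$, let $\nu$ be the normalization of $\mathbf 1_Ue^V\mu$.

Let $f$ be a polynomial positive on $\overline U$, and let $\psi\in C_c^1(U)$. Choose $\eta_j\in C_c^\infty(U)$ such that $0\le\eta_j\le1$, $|\eta_j'(x)|\le C/\operatorname{dist}(x,\partial U)$, and $\eta_j=1$ on any given compact subset of $U$ for large $j$. Define $h_j\in C^1_c(I)$ by

$$e^{-h_j}=1-\eta_j+j\,\eta_jfe^V .$$

For large $j$ we have $(V+h_j)'=-f'/f$ on $\operatorname{supp}\psi$. On $\Omega_U$, the measures $\mu^{h_j}$ converge in total variation to $f\nu/\nu(f)$. Off $\Omega_U$, the expression under the expectation in (4) is zero. By (3) and bounded convergence,

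$$\mathbb E[W_0(\nu;f\psi,f)\mid\Omega_U]=0.$$

This identity extends to all $\psi\in C^1(\overline U)$ vanishing at $a$ and $b$. Indeed, the derivatives and divided differences of $\eta_j\psi$ are uniformly bounded and converge pointwise inside $U$. Therefore

$$\mathbb E[W_0(\nu;\varphi,f)\mid\Omega_U]=0 \tag{5}$$

for every polynomial $\varphi$ with $\varphi(a)=\varphi(b)=0$.

**Step 3. Equation (5) determines the conditional law of $\nu$.** Put $m_j=\nu(x^j)$. Fix $s\ge0$, $k\ge1$, and $1\le l_1,\dots,l_s\le k$. In (5) take

$$\varphi=x^{k-1}(x-a)(x-b),\qquad f=1+\sum_{i=1}^st_ix^{l_i}$$

with small $t_i$. The coefficient of $t_1\cdots t_s$ gives

$$\mathbb E\Big[\big(\nu(\varphi')+\kappa(s+1)B_\nu(\varphi,1)\big)\prod_im_{l_i}-\kappa\sum_iB_\nu(\varphi,x^{l_i})\prod_{j\ne i}m_{l_j}\ \Big|\ \Omega_U\Big]=0. \tag{6}$$

Order the monomials in $m_1,m_2,\dots$ first by the sum of their indices, and then by the sum of the squares of their indices. Only the term $x^{k+1}$ of $\varphi$ contributes monomials with the largest sum of indices, and

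$$B_\nu(x^{k+1},x^l)=\sum_{j=l}^km_j\,m_{k+l-j},\qquad 0\le l\le k.$$

For $l<j<k$ we have $j^2+(k+l-j)^2<k^2+l^2$. Hence every monomial in (6) either equals $m_km_{l_1}\cdots m_{l_s}$ or is strictly lower. The coefficient of this leading monomial is at least

$$k+1+2\kappa(s+1)-2\kappa s>0.$$

By induction, (6) determines all joint moments of the $m_j$. As $U$ is bounded, it determines the law of $\nu$ given $\Omega_U$.

**Step 4. Conclusion.** By Step 1, Steps 2 and 3 also apply to $\mu_{\kappa,0}$ on a bounded open interval containing $\overline U$. Thus, given $\Omega_U$, the measure $\nu$ has the law of the normalized restriction of $M_\kappa$ to $U$. In particular, $\nu$ charges every open subinterval of $U$.

As $U$ increases to $I$, the events $\Omega_U$ increase to an event of probability one. It follows that every $\Omega_U$ has probability one. So $\mu(\,\cdot\mid U)$ has the law of the normalization of $\mathbf 1_Ue^{-V}M_\kappa$.

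For a fixed interval $U_0\subset U$, the ratio $\int_{U_0}e^{-V}dM_\kappa\big/\int_Ue^{-V}dM_\kappa$ therefore has the law of $\mu(U_0)/\mu(U)$. The latter has a positive limit as $U\uparrow I$. Hence $\int_Ie^{-V}dM_\kappa<\infty$ almost surely, and letting $U\uparrow I$ identifies the law of $\mu$. ∎

## 2. Dual weights

Fix $\beta>0$, and set

$$\theta=\beta/2,\qquad\kappa=2/\beta.$$

Let $I$ be $\mathbb R$, $(0,\infty)$, or $(0,1)$, and let $\sigma$ be $1$, $x$, or $x(1-x)$, respectively. We call $V\in C^1(I)$ *admissible* if it satisfies two conditions:

- At each infinite end of $I$, $\ \liminf V'(x)\operatorname{sgn}x>0$.
- At each finite end $e$ of $I$, the function $(e-x)V'(x)$ has a finite limit $\alpha_e>-\min(1,\kappa)$.

The second condition implies $e^{-V(x)}=|x-e|^{\alpha_e+o(1)}$, so $e^{-\theta V}$ is integrable. The function $\sigma V'$ extends continuously to $\overline I$.

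Let $\mathbb P_n$ be the probability measure on $I^n\times(0,\infty)^n$ with density

$$\operatorname{const}\prod_{k<l}|x_k-x_l|^\beta\ \prod_{k=1}^ne^{-\theta V(x_k)}\,u_k^{\theta-1}e^{-u_k}.$$

Thus $X$ is a β-ensemble, and the $u_k$ are independent gamma variables of shape $\theta$. Define $v_k$ by (1), and put

$$v=\sum_kv_k\delta_{x_k},\qquad\mu_n=\frac v{v(1)},\qquad s_j=\sum_ku_kx_k^j .$$

**Proposition 2.** *Let $V$ be admissible, let $r\ge0$, and let $f=e^{-h}$ with $h\in C_c^\infty(I)$. If $\varphi$ is a polynomial divisible by $\sigma$ and $\deg\varphi+r\le2n-2$, then under $\mathbb P_n$*

$$\mathbb E\big[W_V(\mu_n;\varphi,f)\,\big|\,s_0,\dots,s_r\big]=0.$$

*Proof.* Set $\chi(z)=\prod_k(z-x_k)$ and

$$S_k=\sum_{l\ne k}\frac1{x_k-x_l},\qquad A_k=\varphi'(x_k)-2S_k\varphi(x_k),\qquad D_k=\varphi(x_k)\,\partial_{x_k}+A_k\,u_k\partial_{u_k}.$$

By (1),

$$u_k\partial_{u_k}v_k=-v_k,\qquad\partial_{x_k}v_k=-2S_kv_k,\qquad\partial_{x_k}v_l=-\frac{2v_l}{x_k-x_l}\quad(l\ne k).$$

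It follows that

$$D_k\,v(f)=v_k\,(\varphi f'-\varphi'f)(x_k)-2\varphi(x_k)\sum_{l\ne k}\frac{v_lf(x_l)}{x_k-x_l},$$

and hence

$$\sum_kv_kD_k\,v(f)=-B_v(\varphi,f). \tag{7}$$

The same vector field preserves the low moments of $u$. Indeed, $u_kv_k=\chi'(x_k)^{-2}$ and $\chi''(x_k)/\chi'(x_k)=2S_k$, so

$$\sum_kv_kD_k\,s_j=\sum_k\operatorname*{Res}_{z=x_k}\frac{z^j\varphi(z)}{\chi(z)^2}=0,\qquad 0\le j\le r. \tag{8}$$

The sum of residues vanishes because the rational function is $O(z^{-2})$ at infinity. For $j=0$, formula (8) reads $\sum_kA_ku_kv_k=0$.

Let $p$ be the density of $\mathbb P_n$ with respect to $\prod dx_k\,du_k/u_k$. Take $F\in C^1_c(\mathbb R^{r+1})$ and put $\Psi=F(s_0,\dots,s_r)/v(f)$. We have $\partial_{x_k}\log p=2\theta S_k-\theta V'(x_k)$ and $u_k\partial_{u_k}\log p=\theta-u_k$. Therefore

$$\begin{aligned}&\partial_{x_k}\big(\varphi(x_k)v_k\Psi p\big)+u_k\partial_{u_k}\big(A_kv_k\Psi p\big)\\&\qquad=p\,\Big(v_kD_k\Psi+\theta\,\Psi\, v_k\,(\varphi'-V'\varphi)(x_k)-\Psi A_ku_kv_k\Big).\end{aligned} \tag{9}$$

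We check that both derivatives on the left integrate to zero. Since $v_k\Psi$ is bounded, each is bounded in absolute value by a polynomial in $(x,u)$ times

$$p\cdot\Big(1+|\varphi V'|(x_k)+|\varphi(x_k)|\sum_{l\ne k}|x_k-x_l|^{-1}\Big).$$

This bound is integrable. At collisions of nodes we use $\beta>0$. Near a finite end, $\varphi V'$ is bounded and $\varphi e^{-\theta V}$ tends to zero. Near an infinite end, $V'$ has constant sign and $V$ grows at least linearly, so $(1+|V'|)e^{-\theta V}$ has all moments.

There are no boundary terms. The function $\varphi(x_k)p$ tends to zero as $x_k$ approaches another node or an end of $I$, and $p$ tends to zero as $u_k\to0$ or $u_k\to\infty$.

Now sum (9) over $k$ and use (7) and (8). The result is

$$\theta\,\mathbb E\big[F(s_0,\dots,s_r)\,W_V(v;\varphi,f)\big]=0.$$

The estimates above show that $W_V(v;\varphi,f)$ is integrable. Since $F$ is arbitrary, the claim follows. ∎

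The vector field $\sum v_kD_k$ is Hamiltonian for the Atiyah–Hitchin bracket, familiar from the Toda lattice; see [FG]. We do not use this fact.

**Theorem 3.** *Let $\beta>0$, let $V$ be admissible, and let $r_n\ge0$ satisfy $2n-r_n\to\infty$. Suppose that $(x,u)$ has the law $H_n(s_0,\dots,s_{r_n})\,\mathbb P_n$, where $H_n\ge0$ is any Borel function of $\mathbb P_n$-mean one. Then $\mu_{\kappa,V}$ is defined, and*

$$\mu_n\longrightarrow\mu_{\kappa,V}$$

*in law for the weak topology, jointly with all moments $\mu_n(x^j)$.*

*Proof.* Put $\omega=1+|\sigma V'|$. Let $\mathbb E'$ denote conditional expectation under $\mathbb P_n$ given $s_0,\dots,s_{r_n}$. We first show that

$$\mathbb E'\mu_n(x^{2k}\omega)\le\big(C(k+1)\big)^{2k+1}\qquad\text{if }2k+1+r_n\le2n-2, \tag{10}$$

where $C$ depends only on $V$ and $\beta$.

This is clear for bounded $I$. Otherwise, apply Proposition 2 with $f=1$ and $\varphi=x^{2k+1}$. By Hölder's inequality,

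$$\mathbb E'\mu_n(x^{2k+1}V')\le(1+\kappa)(2k+1)\,\mathbb E'\mu_n(x^{2k}).$$

Admissibility gives $xV'(x)\ge c|x|-C_0$ on $I$ with $c>0$. Hence

$$\mathbb E'\mu_n\big(x^{2k}(|x|+|xV'|)\big)\le C_1(k+1)\,\mathbb E'\mu_n(x^{2k}).$$

A second use of Hölder's inequality yields $\mathbb E'\mu_n(x^{2k})\le(C_1(k+1))^{2k}$. Since $\omega\le C_2(1+|xV'|)$, this proves (10).

The bound (10) is deterministic, so it also holds for expectations under $H_n\mathbb P_n$. For fixed $\varphi$ and $f$ as in Proposition 2, the quantity $|W_V(\mu_n;\varphi,f)|$ is at most a constant times $\mu_n((1+x^{2k})\omega)$ for some $k$. For large $n$ it is therefore integrable under $H_n\mathbb P_n$, and $W_V(\mu_n;\varphi,f)$ has mean zero.

By (10), the $\mu_n$ are tight as random probability measures on $\overline I$. Pass to a subsequence converging in law to some $\mu$, and realize the convergence almost surely. Fatou's lemma and (10) give

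$$\mathbb E\,\mu\big(\omega\, e^{2\delta|x|}\big)<\infty\qquad\text{for some }\delta>0. \tag{11}$$

Truncation and (10) show that $\mu_n(g)\to\mu(g)$ in $L^1$ whenever $g$ is continuous on $\overline I$ and $g/\omega$ has polynomial growth. The same holds for double integrals of continuous kernels of polynomial growth. Thus the moments converge, and

$$\mathbb E\,W_V(\mu;\sigma q,f)=0 \tag{12}$$

for every polynomial $q$.

Next let $q\in C_c^\infty(\mathbb R)$. By the classical solution of Bernstein's approximation problem (see [Lu]), every continuous function with compact support is a limit of polynomials in the norm $\sup_x e^{-\delta|x|}|\cdot|$. Approximating $q'$ and integrating, we find polynomials $q_j$ with

$$\sup_x e^{-\delta|x|}\big(|q-q_j|+|q'-q_j'|\big)\to0.$$

The kernel of $B_\mu(\sigma(q-q_j),f)$ is then uniformly $o(1)\,(e^{2\delta|x|}+e^{2\delta|y|})$. By (11), identity (12) holds for $q$.

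We now check that $\mu$ does not charge a finite end of $I$, say $0$. In (12) take $f=1$ and $\sigma q=x\,\eta(x/\varepsilon)$, where $\eta\in C_c^\infty(\mathbb R)$ and $\eta(0)=1$. As $\varepsilon\to0$, bounded convergence gives

$$\mathbb E\big[(1+\alpha_0)\,\mu\{0\}+\kappa\,\mu\{0\}^2\big]=0.$$

Since $\alpha_0>-1$, we have $\mu\{0\}=0$ almost surely. The end $1$ is treated in the same way.

Thus $\mu$ is a probability measure on $I$, and by (3) and (12) it satisfies (4). Theorem 1 identifies every subsequential limit with $\mu_{\kappa,V}$. ∎

We now remove the gamma variables. We also allow a polynomial factor in the weight that may depend on $n$ in an arbitrary way.

**Theorem 4.** *Let $V$ be admissible. Let $R_n$ be polynomials positive on $\overline I$ with $2n-\deg R_n\to\infty$. Suppose that $(x_1,\dots,x_n)\in I^n$ has density proportional to*

$$\prod_{k<l}|x_k-x_l|^\beta\ \prod_k\big(e^{-V(x_k)}/R_n(x_k)\big)^{\theta}.$$

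*Let $(p_1,\dots,p_n)$ be the probability vector with*

$$p_k\ \propto\ \Big(R_n(x_k)\prod_{l\ne k}(x_k-x_l)^{-2}\Big)^{\min(1,\theta)}.$$

*Then the following limits hold in law.*

1. *If $\beta>2$, then $\sum p_k\delta_{x_k}\to\mu_{\kappa,V}$.*
2. *If $\beta<2$, then $\sum p_k\delta_{x_k}\to\mu_{\theta,\theta V}$.*
3. *If $\beta=2$, then the normalization of $\sum p_k\log(1/p_k)\,\delta_{x_k}$ converges to $\mu_{1,V}$.*

*Proof.* In Theorem 3 take $H_n$ proportional to $\exp\big(-\sum_ku_k(R_n(x_k)-1)\big)$. The nodes then have the stated law, and $u_k=g_k/R_n(x_k)$. Here the $g_k$ are independent gamma variables of shape $\theta$, independent of $X$. Consequently,

$$\mu_n=\frac{\lambda_n}{Z_n},\qquad\lambda_n=\sum_k\frac{p_k^{\max(1,\kappa)}}{g_k}\,\delta_{x_k},\qquad Z_n=\lambda_n(1).$$

Write $\pi_k=\mu_n\{x_k\}$. The mass of the diagonal under $\nu\otimes\nu$ is an upper semicontinuous function of $\nu$. So Theorem 3 and (2) give

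$$\limsup_{n\to\infty}\mathbb E\sum_k\pi_k^2\le\max(1-\theta,0). \tag{13}$$

On the other hand, $g_k\partial_{g_k}\pi_k=\pi_k^2-\pi_k$. Integration by parts in each $g_k$ gives

$$\mathbb E\sum_k\pi_k^2=1-\theta+\mathbb E\sum_kg_k\pi_k.$$

Comparing this with (13), we obtain

$$\mathbb E\Big[Z_n^{-1}\sum_kp_k^\kappa\Big]\to0\qquad\text{if }\theta\le1. \tag{14}$$

*The case $\beta>2$.* Here $\mathbb Eg_1^{-1}<\infty$, so $Z_n$ is tight. Let $k^*$ maximize $p_k$. This index depends only on $X$, and $p_{k^*}=\pi_{k^*}g_{k^*}Z_n$. By (13), $p_{k^*}\to0$ in probability. For bounded $f$, the weak law of large numbers for weighted sums now gives

$$\lambda_n(f)-\mathbb Eg_1^{-1}\sum_kp_kf(x_k)\to0$$

in probability. The first claim follows from Theorem 3.

*The case $\beta<2$.* Put $\ell(t)=-\log\mathbb Ee^{-t/g_1}$. Then $\ell(t)\sim ct^\theta$ as $t\to0$, with $c>0$. Hence $\mathbb E[e^{-tZ_n}\mid X]\ge e^{-Ct^\theta}$ for $0<t\le1$, and $Z_n$ is tight. By (14), $\max_kp_k\to0$ in probability.

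Regard $N_n=\sum p_k\delta_{x_k}$ as a measure on $[-\infty,\infty]$, and let $N$ be a subsequential limit in law. For continuous $f\ge0$ on this space,

$$\mathbb Ee^{-\lambda_n(f)}=\mathbb E\exp\Big(-\sum_k\ell\big(p_k^\kappa f(x_k)\big)\Big)\longrightarrow\mathbb Ee^{-cN(f^\theta)}.$$

So $\lambda_n$ converges to the $\theta$-stable measure directed by $N$, and $\mu_n$ converges to the measure $\widetilde N=\sum\xi_i\delta_{Y_i}$ built from $N$ as in (2).

The law of $\widetilde N$ determines the law of $N$. Indeed,

$$\mathbb E\prod_{i=1}^m\widetilde N(f_i)=\sum_{\Pi}c_\Pi\ \mathbb E\prod_{B\in\Pi}N\Big(\prod_{i\in B}f_i\Big),$$

where $\Pi$ runs over the partitions of $\{1,\dots,m\}$. The numbers $c_\Pi$ depend only on $\theta$, and the one for the partition into singletons is positive. Induction on $m$ recovers all moments of $N$. By Theorem 3 and (2), $N$ has the law of $\mu_{\theta,\theta V}$.

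*The case $\beta=2$.* Now $g_1$ is exponential. For $0<p\le1\le T$ and $\zeta=p/g_1$ we have

$$\mathbb P(\zeta>T)\le \frac pT,\qquad\mathbb E[\zeta;\,\zeta\le T]=p\Big(\log\frac Tp+O(1)\Big),\qquad\mathbb E[\zeta^2;\,\zeta\le T]\le pT.$$

Fix a bounded $f$. By truncation and Chebyshev's inequality,

$$\lambda_n(f)-\sum_kp_k\log(1/p_k)f(x_k)=O(T^{2/3})$$

with probability $1-O(T^{-1/3})$, uniformly in $n$. This difference is therefore tight. By (14), $Z_n\to\infty$ in probability. Dividing by $Z_n$, for the given $f$ and for $f=1$, gives the third claim. ∎

## 3. Recurrence coefficients

In this section $I=\mathbb R$. The Jacobi matrix of a measure is the matrix of multiplication by $x$ in the basis of its orthonormal polynomials. Denote its diagonal entries by $b_1,b_2,\dots$ and its off-diagonal entries by $a_1,a_2,\dots>0$, and put

$$(y_1,y_2,y_3,y_4,\dots)=(b_1,a_1,b_2,a_2,\dots).$$

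For a probability measure with enough points in its support, $(y_1,\dots,y_m)$ and the first $m$ moments are continuous functions of each other.

We need two known facts. The first is that, under $\mathbb P_n$, the Jacobi matrix $J$ of $u$ has density proportional to

$$e^{-\theta\operatorname{Tr}V(J)}\prod_{k<n} a_k^{\beta(n-k)-1}.$$

For quadratic $V$ this is the theorem of [DE]. The general case follows by multiplying the density by a function of the spectrum, as in [KRV].

The second is [Bo, Theorem 1]. If $P_i$ and $Q_i$ are the orthonormal polynomials of $u$ and $v$ with positive leading coefficients, then

$$P_i(x_k)\sqrt{u_k}=\operatorname{sgn}\chi'(x_k)\cdot Q_{n-1-i}(x_k)\sqrt{v_k}. \tag{15}$$

Thus the Jacobi matrix $J_n$ of $\mu_n$ is that of $u$ read backwards. Under $\mathbb P_n$ its density is

$$\varpi_n(y_1,\dots,y_{2n-1})=\operatorname{const}\cdot e^{-\theta\operatorname{Tr}V(J_n)}\prod_{k=1}^{n-1}a_k^{\beta k-1}. \tag{16}$$

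Suppose that $V$ is a polynomial of even degree $d\ge2$ with positive leading coefficient. Expand $\operatorname{Tr}V(J_n)$ over closed walks. Each monomial contains only variables $y_j$ whose indices differ by at most $d$. So, for $2n-1\ge m+d$, the conditional law of $(y_1,\dots,y_m)$ given the other variables under $\varpi_n$ does not depend on $n$. It depends only on $y_{m+1},\dots,y_{m+d}$. This dependence is continuous by dominated convergence, since $V(x)\ge cx^2-C$.

A law on infinite sequences $(y_j)$ is called a *Gibbs measure* if it has these conditional laws for every $m$. We impose no growth condition on the sequence.

**Theorem 5.** *Let $\beta>0$, and let $V$ be admissible on $\mathbb R$.*

1. *If $V$ is a polynomial, there is exactly one Gibbs measure. It is the law of the recurrence coefficients of $\mu_{\kappa,V}$.*
2. *Conversely, let $(y_j)$ be the recurrence coefficients of $\mu_{\kappa,V}$. Suppose that, for some $r\ge1$, the conditional law of $y_1$ given all the others depends only on $y_2,\dots,y_r$. Then $V$ is a polynomial of degree at most $r+1$.*

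*Proof.* (1) An admissible polynomial has even degree $d\ge2$ and positive leading coefficient. The measure $\mu_{\kappa,V}$ has infinite support. So in the setting of Theorem 3, any finite set of recurrence coefficients of $\mu_n$ converges in law to the corresponding coefficients of $\mu_{\kappa,V}$.

Take $H_n=1$. The conditional laws above are continuous and depend on finitely many variables, so they pass to the limit. The coefficients of $\mu_{\kappa,V}$ therefore have a Gibbs law.

Now take any Gibbs measure. Let $J_n$ be the upper left $n\times n$ corner of its Jacobi matrix, and put $m=2n-1-d$. The conditional law of $y_1,\dots,y_m$ given the last $d$ variables of $J_n$ is the same as under $\varpi_n$. Those $d$ variables have an absolutely continuous law, by the Gibbs property for a larger block. Since $\varpi_n>0$, the law of $J_n$ is $\varpi_n$ multiplied by a function of its last $d$ variables.

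By (15), these variables are the first $d$ recurrence coefficients of $u$. Hence they are functions of $s_0,\dots,s_d$, and Theorem 3 applies with $r_n=d$. The initial entries of $J_n$ therefore converge in law to the recurrence coefficients of $\mu_{\kappa,V}$. These entries do not depend on $n$, which proves uniqueness.

(2) Write $\mu=\mu_{\kappa,V}$. We have $\partial_{y_1}\operatorname{Tr}V(J_n)=\mu_n(V')$. Integrate by parts in (16), and pass to the limit using the $L^1$ convergence from the proof of Theorem 3. This gives

$$\mathbb E\,\partial_{y_1}F=\theta\,\mathbb E[F\,\mu(V')] \tag{17}$$

for every $C_c^1$ function $F$ of finitely many coefficients. By a monotone class argument, (17) also holds for $F=F_0(y_1,\dots,y_r)\,G$, where $F_0\in C^1_c$ and $G$ is a bounded Borel function of $y_2,y_3,\dots$.

Take $G$ depending only on $y_{r+1},y_{r+2},\dots$, and put $\overline G=\mathbb E[G\mid y_1,\dots,y_r]$. By hypothesis, $\overline G$ can be chosen not to depend on $y_1$. Replacing $G$ by $\overline G$ does not change the left side of (17). Hence

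$$\mathbb E[F_0G\,\mu(V')]=\mathbb E[F_0\overline G\,\mu(V')]=\mathbb E\big[F_0G\ \mathbb E[\mu(V')\mid y_1,\dots,y_r]\big].$$

By (11), $\mu$ is determined by its recurrence coefficients. It follows that $\mu(V')$ is almost surely a function of $y_1,\dots,y_r$. Thus the vector

$$T(\mu)=\big(\mu(x),\dots,\mu(x^r),\mu(V')\big)$$

lies almost surely in the graph of a Borel function, a fixed Lebesgue null set $\mathcal N\subset\mathbb R^{r+1}$.

For $h\in C_c^\infty(\mathbb R)$, the laws of $\mu^h$ and $\mu$ are equivalent by the Cameron–Martin theorem. When $\kappa>1$, we apply that theorem to the measure $N$ in (2). Fix $h_0,\dots,h_r\in C_c^\infty(\mathbb R)$. By Fubini's theorem, almost surely the smooth map $t\mapsto T(\mu^{\sum t_ih_i})$ sends almost every $t$ into $\mathcal N$. Its Jacobian at $t=0$ must then vanish.

Up to sign, this Jacobian is the determinant of the covariances under $\mu$ between the $h_i$ and the functions $x,\dots,x^r,V'$. Let the $h_i$ run over a countable dense family. We conclude that, almost surely, some nontrivial linear combination of $x,\dots,x^r,V'$ is uncorrelated with every test function. It is therefore constant $\mu$-almost everywhere. Since $\mu$ has full support, it is constant on $\mathbb R$. Hence $V'$ is a polynomial of degree at most $r$. ∎

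## 4. Examples

### 4.1. The last Lanczos vector and the last holes

Let $\beta=1$ or $2$, and let $V$ be admissible on $\mathbb R$. Take a real symmetric or Hermitian $n\times n$ matrix $A$, respectively, with density proportional to $e^{-\theta\operatorname{Tr}V(A)}$. Take an independent standard real or complex Gaussian vector $g$. Its spectral measure has the law $\mathbb P_n$, up to a constant factor in $u$.

Orthonormalize $g,Ag,\dots,A^{n-1}g$. By (15) with $i=n-1$, the last vector has spectral measure $\mu_n$. This measure converges to the critical chaos $\mu_{1,V}$ for Hermitian matrices, and to the atomic chaos $\mu_{2,V}$ for real symmetric matrices.

More generally, work in the setting of Theorem 3 and fix $m$. Given $(x,u)$, choose $n-m$ points of $X$ from the orthogonal polynomial ensemble with weight $u$. By [Bo, Proposition 2], the $m$ holes form the ensemble with weight $v$. They therefore converge in law to points whose distribution, given $\mu=\mu_{\kappa,V}$, is proportional to

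$$\prod_{i<j}(t_i-t_j)^2\prod_{i=1}^m\mu(dt_i).$$

### 4.2. The self-dual weight

The only solution of (1) with $u=v$ is $u_k=|\chi'(x_k)|^{-1}$. Take $\beta=1$ and $R_n=1$ in Theorem 4. For every admissible $V$, the normalized self-dual weight on the ensemble converges in law to the subcritical chaos $\mu_{1/2,V/2}$.

### 4.3. Hermite and Freud weights

For $V=x^2/2$ the Gibbs measure is a product. The $b_k$ are centered Gaussian variables of variance $\kappa$, and $\theta a_k^2$ is a gamma variable of shape $\theta k$. Up to scaling, this is the matrix studied in [BFS]. In particular, the center of mass $b_1$ of the chaos is exactly Gaussian, as predicted in [FLR] for $\kappa<1$.

For $V=x^4/4$, the formal density of the Gibbs measure with respect to $\prod db_k\,da_k/a_k$ is $e^{-\mathcal H/\kappa}$, where

$$\mathcal H=\sum_{k\ge1}\Big(\tfrac14b_k^4+a_k^2\,(b_k^2+b_kb_{k+1}+b_{k+1}^2)+\tfrac12a_k^4+a_k^2a_{k+1}^2-2k\log a_k\Big).$$

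The stationary points of $\mathcal H$ with $b\equiv0$ satisfy

$$a_k^2\,(a_{k-1}^2+a_k^2+a_{k+1}^2)=k,\qquad a_0=0.$$

This is Freud's equation [Fr] for the recurrence coefficients of $e^{-x^4/4}dx$. By Theorem 5, replacing $dx$ with $M_\kappa$ replaces this solution of Freud's equation with the Gibbs measure of $\mathcal H$ at temperature $\kappa$.
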